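# The number of coherence laws for probabilistic constraints on Nash equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer's probabilities for $K$ statements about a game are coherent if they come from a distribution over its Nash equilibria. For pure equilibria, and for mixed equilibria of two-player games, the coherent vectors form a polytope, whose facets are the laws the observer must obey. We determine how many laws there can be. For mixed equilibria of $n\times n$ games the maximum is $2^{\Theta(Kn)}$, both for $4\le K\le 2n$ actions and for $9\le K\le n^2$ Boolean formulas. In particular, the convex hull of the Nash equilibrium distributions can have $2^{\Theta(n^3)}$ facets, and it does so on open sets of games arbitrarily close to the coordination game. For pure equilibria the maximum is $K^{(1+o(1))K}$. Consequently, in the worst case, naming a witness of $K+1$ mixed equilibria takes $\Theta(Kn)$ bits. Moreover, any reduction from mixed coherence to probabilistic satisfiability that translates probabilities affinely needs $\Omega(Kn/\log n)$ constraints in the worst case.

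## 1 Introduction

A game may have many Nash equilibria, and someone who watches it may not know which one is being played. Preto, Fermé, and Finger (2022) model such an observer by a list of probabilities for statements about the players' actions. The list is *coherent* if some distribution over the equilibria produces it. An observer who bets according to an incoherent list can be made to lose, in expectation, at every equilibrium.

Those authors prove that a coherent list of $K$ probabilities always has a witness made of $K+1$ equilibria. For pure equilibria, they reduce coherence to an instance of probabilistic satisfiability (PSAT) with $K+1$ constraints. They also contrast coherence with correlated equilibrium, whose defining inequalities can be read off the payoffs. In an $n\times n$ game there are fewer than $3n^2$ such inequalities. We ask how many inequalities coherence requires, and use the answer to show how far these results can be pushed.

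**Motivational Example.** Two firms each adopt one of $n$ technical standards. Both earn 1 if they agree and 0 otherwise. For every nonempty set of standards there is exactly one equilibrium, in which both firms randomize over that set. This remains true after small changes to the payoffs, so the equilibria are easy to describe. An analyst publishes a probability for each of the $n^2$ outcomes and wants a complete checklist of linear conditions for coherence. With the payoffs as stated, $2^{O(n^2\log n)}$ conditions suffice. We show that an arbitrarily small change to the payoffs can raise the number required to $2^{\Omega(n^3)}$. Up to the constant in the exponent, no $n\times n$ game is worse.

We study two problems.

**The Counting Problem.** How many linear inequalities may be needed to describe the coherent probabilities of $K$ statements?

**The Preprocessing Problem.** If the game and the statements may be analyzed in advance at no cost, how cheaply can coherence then be certified or decided?

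Our results concern exact coherence in the worst case.

- For mixed equilibria of $n\times n$ games, the answer to the Counting Problem is $2^{\Theta(Kn)}$. This holds for $4\le K\le 2n$ actions and for $9\le K\le n^2$ formulas. The lower bounds hold on open sets of games, so they do not rely on ties between payoffs.
- For pure equilibria the answer is $K^{(1+o(1))K}$. It is attained by games of polynomial size with two actions and at most two neighbors per player.
- In the two-player examples, naming a witness takes $\Omega(Kn)$ bits, and an algebraic computation tree for coherence needs depth $\Omega(Kn)$. An affine translation into PSAT needs $\Omega(Kn/\log n)$ constraints.

Section 2 fixes notation. Section 3 defines coherence laws and gives the upper bounds. Section 4 treats pure equilibria, where the counting argument is simplest. Section 5 proves the main theorem, on mixed equilibria, and its consequences. Section 6 discusses earlier work, and Section 7 concludes.

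## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and take logarithms in base 2. A *formula* is a Boolean combination of actions. We identify it with the set of action profiles that satisfy it, and every set of profiles arises in this way.

An $n\times n$ *game* is a pair $(A,B)$ of real payoff matrices. Each player's actions are labeled by $[n]$, so there are $2n$ actions in total. Mixed strategies $x$ for the row player and $y$ for the column player form an *equilibrium* if each is supported on best responses to the other. They induce the distribution $xy^{\mathsf T}$ on profiles. The *coordination game* is $(I,I)$.

Facets of a polytope are always taken relative to its affine hull. We use three elementary facts.

**Lemma 1.** *Let $C$ be the convex hull of a finite set $X$.*

*(a) No face of $C$ has more facets than $C$.*

*(b) Let $Y$ consist of the points of $X$ in some face. Let $f$ be an affine function that is nonnegative on $Y$ and vanishes on a nonempty proper subset $Y_0$. Suppose that every affine function vanishing on $Y_0$ agrees on $Y$ with a multiple of $f$. Then $\operatorname{conv}Y_0$ is a facet of $\operatorname{conv}Y$.*

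*(c) A sufficiently small movement of the points of $X$, within the affine hull of $X$, does not decrease the number of facets.*

*Proof.* Each facet of a face is the intersection of that face with a facet of $C$, which gives (a). The hypothesis of (b) says that the affine hull of $Y_0$ has codimension one in that of $Y$.

For (c), work in the affine hull and fix an interior point $o$. For each facet choose a point $w$ in its relative interior. The ray from $o$ through $w$ leaves the perturbed polytope at a point $w'$, and we choose a perturbed facet containing $w'$. As the perturbation tends to zero, $w'$ tends to $w$. Every limit of the chosen unit outer normals is then an outer normal of $C$ at $w$, so it is the normal of the original facet. Hence the chosen facets are eventually distinct. ∎

## 3 Formalizing the question

**Definition 2.** Let $G$ be a game and $\Phi=(\varphi_1,\dots,\varphi_K)$ a list of formulas. Each equilibrium gives a vector whose $i$th entry is the probability that the profile played satisfies $\varphi_i$. Let $C(G,\Phi)$ be the convex hull of these vectors. A vector $p$ is *coherent* if $p\in C(G,\Phi)$. When this set is a polytope, its facets are the *coherence laws*, and $L(G,\Phi)$ is their number.

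Preto, Fermé, and Finger (2022) allow formulas in the pure case and actions in the mixed case. Definition 2 covers both and also allows formulas in the mixed case. We permit real probabilities. For rational payoffs the polytopes considered here have rational vertices, so this does not change which rational vectors are coherent.

**Example 3.** Let $G$ be the $2\times2$ coordination game and let $\Phi$ list its four profiles. The three equilibria give $(1,0,0,0)$, $(0,0,0,1)$, and $(\frac14,\frac14,\frac14,\frac14)$. Their affine hull is given by $\sum p_{kl}=1$ and $p_{12}=p_{21}$. The three laws are $p_{12}\ge0$, $p_{12}\le p_{11}$, and $p_{12}\le p_{22}$.

The upper bounds follow from known facts.

**Proposition 4.** *(a) A polytope with vertices in $\{0,1\}^K$ has $O(K!)$ facets. Hence $L(G,\Phi)=O(K!)$ when only pure equilibria are considered.*

*(b) For mixed equilibria of an $n\times n$ game, $C(G,\Phi)$ is generated by at most $16^n$ equilibria, and $L(G,\Phi)\le2^{4Kn}$.*

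*Proof.* Fleiner, Kaibel, and Rote (2000) prove that a full-dimensional polytope with vertices in $\{0,1\}^d$ has $O((d-2)!)$ facets. Deleting redundant coordinates gives (a).

For (b), fix nonempty $S,T\subseteq[n]$. Let $Y(S,T)$ be the polytope of strategies $y$ supported within $T$ against which every row in $S$ is a best response. Define $X(S,T)$ symmetrically. The set of equilibria is the union of the products $X(S,T)\times Y(S,T)$. By bilinearity, pairs of their vertices generate $C(G,\Phi)$.

A vertex $y$, together with the best payoff $v$ against it, is determined by $\sum y_l=1$ and $n$ of the $2n$ equations $y_l=0$ and $(Ay)_k=v$. Thus at most $\binom{2n}{n}\le4^n$ vertices occur for each player. Finally, a facet of a polytope of dimension $d\le K$ is determined by $d$ of its vertices. ∎

## 4 Counting the laws for pure equilibria

Adding coordinates to a polytope can greatly reduce its number of facets. This is the obstacle in all our constructions, since the observer may see the auxiliary actions that we introduce. Our remedy is to provide enough equilibria at which all the intended inequalities are tight. These equilibria fix the coefficients of the auxiliary coordinates up to a common factor.

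Following Preto, Fermé, and Finger (2022), let $\mathrm{GNP}^2_2$ denote the graphical games with at most two actions and two neighbors per player.

**Theorem 5.** *Let $s\ge2$ and $K\ge s+3\lceil2\log s\rceil$. There are a game in $\mathrm{GNP}^2_2$ with $K^{O(1)}$ players and a list of $K$ actions with at least $s!$ coherence laws for pure equilibria. Hence the maximum number of laws for pure equilibria is $K^{(1+o(1))K}$.*

*Proof.* Put $H=\lceil2\log s\rceil$. Take Boolean variables $x_1,\dots,x_s$ and $u_h,u'_h,v_h$ for $0\le h<H$, and let
$$\pi=\sum_h2^h(u_h+u'_h-v_h).$$
Let $X$ be the set of assignments that satisfy
$$f_\sigma:=\pi-\sum_{i=1}^s\sigma(i)x_i\ge0$$
for every permutation $\sigma$ of $[s]$. We show that each $f_\sigma$ defines a facet of $\operatorname{conv}X$. It is positive at the assignment whose only true variable is $u_0$. Let $f$ be an affine function that vanishes at the zeros of $f_\sigma$ in $X$.

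These zeros include the assignments whose sets of true variables are
$$\varnothing,\qquad\{u_h,v_h\},\qquad\{u'_h,v_h\},\qquad\{u_h,u'_h,v_{h+1}\},$$
the last for $h<H-1$. Therefore $f=\lambda\pi+\sum_i\alpha_ix_i$ for some $\lambda$ and $\alpha_i$.

For each $k\in[s]$, set $x_i=1$ at the $k$ indices with the largest values of $\sigma$. Let the $u_h$ spell $\sum_i\sigma(i)x_i<2^H$ in binary, and set the other variables to zero. This assignment belongs to $X$ and is a zero of $f_\sigma$. Taking $k=1,\dots,s$ in turn gives $\alpha_i=-\lambda\sigma(i)$ for every $i$. Thus $f=\lambda f_\sigma$, and Lemma 1(b) applies. The functions $f_\sigma$ are pairwise nonproportional, so the $s!$ facets are distinct.

The number $\max_\sigma\sum_i\sigma(i)x_i$ is the sum of the $\sum_ix_i$ largest elements of $[s]$. Hence a polynomial-size circuit with fan-in two recognizes $X$. Create an indifferent player for each variable. For each gate, create a player who earns 1 for playing the value of that gate on its inputs, and 0 otherwise. Add two more such players, $a$ and $b$, where $a$ wants to copy $b$, and $b$ wants to play $\neg a\vee\text{output}$.

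The pure equilibria correspond exactly to the assignments in $X$. List action 1 of each variable player, and add indifferent players until the list has length $K$. The resulting polytope has $\operatorname{conv}X$ as a face, so Lemma 1(a) gives the bound. For the last assertion, take $s=K-3\lceil2\log K\rceil$ and use Proposition 4(a). ∎

## 5 Counting the laws allowing mixed equilibria

Our main result matches Proposition 4(b) up to the constant in the exponent.

**Theorem 6.** *There is a constant $\delta>0$ such that the following hold for mixed equilibria of $n\times n$ games, for every $n\ge19$.*

*(a) For each $9\le K\le n^2$ there is a list $\Phi$ of $K$ formulas such that every neighborhood of the coordination game contains a nonempty open set of games with $L(G,\Phi)\ge2^{\delta Kn}$. For $K=n^2$ we may take the list of all profiles, and then*
$$L(G,\Phi)\ge2^{n^3/64-O(n^2)}.$$

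*(b) For each $4\le K\le2n$ there are a list $\Phi$ of $K$ distinct actions and a nonempty open set of games with $L(G,\Phi)\ge2^{\delta Kn}$.*

*In both cases the lower bound is attained by an explicit game whose payoffs are rationals of $O(n)$ bits.*

Nondegenerate games are dense, so these open sets contain nondegenerate games.

The idea is to make equilibria encode an integer $t$ with $m=\Theta(n)$ binary digits, together with one of $\Theta(K)$ blocks. In each block we may choose any of the $2^m-1$ valid inequalities $(t-\sigma)(t-\sigma-1)\ge0$. Auxiliary equilibria force all blocks to share the coefficient of $t^2$. Each combination of choices then gives a separate facet.

### 5.1 Games from networks

Let $W$ be a real $n\times n$ matrix with zero diagonal, and draw an arc $l\to k$ when $W_{kl}\ne0$. Call $W$ a *network* if this digraph is acyclic, or if $\sum_l|W_{kl}|<1$ for every $k$. In either case every principal submatrix of $I-W$ is invertible.

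For $S\subseteq[n]$, let $b$ be its indicator vector, and let $z=z(S)$ be the unique solution of
$$z_k=b_k\,\iota_k,\qquad\iota_k=1+\sum_lW_{kl}z_l.$$
We call $\iota_k$ the *input* of $k$, and we specify networks by giving their inputs as affine functions of $z$. A nonempty set $S$ is *admissible* if all $n$ inputs are nonnegative. The network is *strict* if every admissible set has all inputs positive. Put $G(W)=(I-W,I)$.

**Lemma 7.** *Let $W$ be a strict network. The equilibria of $G(W)$ are exactly the pairs*
$$x=b/|S|,\qquad y=z/\|z\|_1$$
*with $S$ admissible. Every sufficiently close game has exactly one equilibrium with both supports equal to $S$ for each admissible $S$, and no other equilibria. These equilibria depend continuously on the game.*

*Proof.* Let $(x,y)$ be an equilibrium, let $S$ be the support of $y$, and let $v=\max_k((I-W)y)_k$. Then $v>0$. In the acyclic case, this is witnessed by an element of $S$ with no incoming arc from $S$. In the other case, it is witnessed by a largest coordinate of $y$.

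Every $l\in S$ maximizes $x_l$. Thus $x_l>0$, and row $l$ has payoff $v$. It follows that $y/v=z(S)$. The inputs in $S$ are positive, and the best-response inequalities make the remaining inputs nonnegative. So $S$ is admissible. By strictness, no row outside $S$ is a best response, and hence $x$ is uniform on $S$. Conversely, each displayed pair satisfies the best-response conditions.

At each of these equilibria both payoffs are positive, and $S$ is exactly the set of best responses of either player. For a nearby game $(A,B)$, normalize $A_S^{-1}\mathbf 1$ and $(B_S^{\mathsf T})^{-1}\mathbf 1$, where the subscript denotes a principal submatrix. By continuity this gives an equilibrium with supports $S$.

Limits of equilibria are equilibria, so every equilibrium of a sufficiently close game is near one of the displayed pairs. Its supports contain the corresponding set $S$, and its best responses lie in $S$. It is therefore the equilibrium just constructed. ∎

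Both constructions below contain labels $d_h,d'_h$ for $0\le h<m$, where $m\ge2$. We abbreviate
$$t=\sum_h2^hz_{d_h},\qquad t'=\sum_h2^hz_{d'_h}.$$

### 5.2 Constraints on formulas

Let $\mu\ge1$, $n\ge2m+2\mu+7$, and $0<\varepsilon\le2^{-n}$. The *main* labels are the $d_h$ and $d'_h$, together with $q$, $r_1,\dots,r_\mu$, and $c_0,c_1,\dots,c_\mu$. Start with the inputs
$$\iota_{d_h}=\iota_{r_i}=1,\qquad\iota_{d'_h}=\iota_{c_j}=1+\varepsilon t,\qquad\iota_q=1+\varepsilon t'.$$
Add spare labels with input 1 until there are $n-5$ labels, and number all of these $1,\dots,n-5$.

The last five labels are $g_1,\dots,g_5$, with subscripts taken modulo 5. Set $\iota_{g_a}=1+\varepsilon z_{g_{a+1}}$. Also add the term $(k+1)\varepsilon z_{g_1}$ to the input of each $k\in[n-5]$. These five labels will make the count stable under perturbation.

The resulting matrix $W$ is nonnegative, with row sums at most $\varepsilon(2^m+n)<1$. Hence all inputs are at least 1, the network is strict, and every nonempty set is admissible. Moreover, $G(W)$ tends to $(I,I)$ as $\varepsilon\to0$.

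At the equilibrium with support $S$, a formula $E\subseteq[n]^2$ has probability $Z_E/(|S|\,\|z\|_1)$, where
$$Z_E=\sum_{(k,l)\in E}b_kz_l.$$
Multiplication by the positive factor $|S|\,\|z\|_1$ preserves signs, zeros, and proportionality of functions. We may therefore represent the affine functions of $xy^{\mathsf T}$ by
$$f(S)=\sum_{k,l}F_{kl}\,b_kz_l,\qquad F\in\mathbb R^{n\times n}.\tag{1}$$
Note that $f(\varnothing)=0$.

Say that a list $\Phi$ *determines* a list $\Phi_0$ if, over all distributions on profiles, the probabilities of $\Phi_0$ are affine functions of those of $\Phi$. Any list containing $\Phi_0$ determines it, and so does the list of all profiles.

**Lemma 8.** *There is a list $\Phi_0$ of $2\mu^2+7$ formulas, independent of $\varepsilon$, such that*
$$L(G(W),\Phi)\ge(2^m-1)^{\mu^2}$$
*for every list $\Phi$ that determines $\Phi_0$.*

*Proof.* We first select a face. Let $E_1$ contain the profiles $(k,k)$ with $k$ not a main label, the profiles $(r_i,r_{i'})$ with $i\ne i'$, and the profiles $(c_j,c_{j'})$ with $j\ne j'$. On the face $Z_{E_1}=0$, supports contain only main labels, at most one $r_i$, and at most one $c_j$.

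Put
$$T_{d_h}=\{d'_h\},\quad T_{d'_h}=\{d_h\},\quad T_{c_j}=\{q\},\quad T_q=\{c_0,\dots,c_\mu\}.$$
Every support on that face meets each $T_l$ at most once. Hence the functions
$$\sum_l\Big(1-\sum_{k\in T_l}b_k\Big)z_l\qquad\text{and}\qquad\Big(1-\sum_ib_{r_i}\Big)z_{c_0}$$
are nonnegative there, where $l$ ranges over the labels for which $T_l$ is defined. Since $z_l=b_lz_l$, they have the forms $Z_{E_2}-Z_{E_3}$ and $Z_{E_4}-Z_{E_5}$ for four further formulas. Pass to the face on which both vanish.

To describe this face, for $0\le t<2^m$ let $D(t)$ contain both $d_h$ and $d'_h$ exactly when the $h$th binary digit of $t$ is 1. Let $i\in\{*,1,\dots,\mu\}$ and $j\in\{*,0,1,\dots,\mu\}$. Form $S(i,j,t)$ from $D(t)$ by adding $r_i$ unless $i=*$, and adding both $c_j$ and $q$ unless $j=*$. The supports on our face are exactly the nonempty sets $S(i,j,t)$ with $(i,j)\ne(*,0)$. In every set $S(i,j,t)$, the labels that are present satisfy
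$$z_{r_i}=1,\qquad z_{c_j}=1+\varepsilon t,\qquad z_q=1+\varepsilon t+\varepsilon^2t^2.\tag{2}$$

Let $E_6$ consist of the profiles $(r_i,q)$ and $(c_j,q)$ with $i,j\in[\mu]$, and let $E_7=\{(q,q)\}$. The list $\Phi_0$ consists of $E_1,\dots,E_7$ and the $2\mu^2$ profiles $(r_i,c_j)$ and $(c_j,r_i)$ with $i,j\in[\mu]$.

For each array $\sigma\in\{0,\dots,2^m-2\}^{\mu\times\mu}$, define
$$f_\sigma=\varepsilon^{-2}(Z_{E_6}-Z_{E_7})+\sum_{i,j\in[\mu]}\big(\alpha_{ij}\,b_{c_j}z_{r_i}+\beta_{ij}\,b_{r_i}z_{c_j}\big).$$
We write $f(i,j,t)$ for $f(S(i,j,t))$. By (2), the coefficients $\alpha_{ij},\beta_{ij}$ can be chosen so that
$$f_\sigma(i,j,t)=(t-\sigma_{ij})(t-\sigma_{ij}-1)\qquad(i,j\in[\mu]).$$
At every other support on the face, $Z_{E_6}=Z_{E_7}$ and the last sum vanishes, so $f_\sigma=0$. Thus $f_\sigma$ is nonnegative and not identically zero on the face. Different arrays give different zero sets.

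Now let $f$, of the form (1), vanish at the zeros of $f_\sigma$ on the face. No arc joins $r_i$ to another main label. So for a set $S$ of main labels not containing $r_i$,
$$f(S\cup\{r_i\})-f(S)=F_{r_ir_i}+\sum_{l\in S}\big(F_{r_il}\,z_l+F_{lr_i}\big).\tag{3}$$
For $S=D(t)$ the left side is zero. Adding $q$ and $c_j$ to $D(t)$ does not change the values of $z$ on $D(t)$. Therefore (2) and (3) give, for $i\in[\mu]$ and $0\le j\le\mu$,
$$f(i,j,t)-f(*,j,t)=\varepsilon^2F_{r_iq}\,t^2+(\text{an affine function of }t).\tag{4}$$

Take $j=0$ and subtract the identities (4) for two values of $i$. The terms $f(*,0,t)$ cancel, and the terms $f(i,0,t)$ are zero. Since $t$ takes at least three values, $\lambda=\varepsilon^2F_{r_iq}$ does not depend on $i$.

For $j\ge1$ we have $f(*,j,t)=0$. By (4), $f(i,j,t)$ is then a polynomial of degree at most two in $t$, with quadratic coefficient $\lambda$. It vanishes at $\sigma_{ij}$ and $\sigma_{ij}+1$. Hence $f=\lambda f_\sigma$ on the whole face.

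If $\Phi$ determines $\Phi_0$, then $f_\sigma$ and the functions that cut out the face represent affine functions on $C(G(W),\Phi)$. Conversely, every affine function on that polytope is represented in the form (1). By Lemma 1(b), each $\sigma$ gives a facet of the face. Lemma 1(a) completes the proof. ∎

A perturbation that raises the dimension of a polytope may lower its number of facets. The next lemma rules this out.

**Lemma 9.** *The equilibrium distributions of $G(W)$ affinely span the whole hyperplane $\sum_{k,l}p_{kl}=1$.*

*Proof.* Suppose that (1) vanishes for every $S$. We show that $F=0$.

Singletons give $F_{kk}=0$. For $S=\{k,l\}$, the pair $(z_k,z_l)$ is proportional to $(1+W_{kl},\,1+W_{lk})$. It follows that the matrix
$$\psi_{kl}=\frac{F_{kl}}{1+W_{kl}}$$
is antisymmetric. For distinct $k,l\in S$, the equation defining $z_l$ gives
$$(1+W_{kl})z_l=\big(1+W_{kl}z_l+W_{lk}z_k\big)+\sum_{o\in S\setminus\{k,l\}}W_{lo}z_o.$$
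The bracket is symmetric in $k$ and $l$. Multiplying by $\psi_{kl}$ and summing, we obtain
$$\sum_{k,l,o\in S\text{ distinct}}\psi_{kl}W_{lo}z_o=0.\tag{5}$$
For a triple $S$, this sum has one term for each arc $o\to l$ inside $S$, and $k$ is the third element. All the values $z_o$ are positive.

The only arcs involving a label $g_a$ are $g_{a+1}\to g_a$ and $g_1\to k$ for $k\in[n-5]$. Apply (5) to the following triples in order, where $k\ne l$ belong to $[n-5]$. Each row uses the conclusions above it.

| Triple | Conclusion |
|---|---|
| $\{g_a,g_{a+1},g_{a+3}\}$ | $\psi_{g_{a+3}g_a}=0$ |
| $\{g_a,g_{a+1},g_{a+2}\}$ | $\psi_{g_ag_{a+1}}=0$ |
| $\{k,g_a,g_{a+1}\}$ for $a=2,3,4$ | $\psi_{kg_a}=0$ |
| $\{k,g_1,g_2\}$ | $\psi_{kg_1}=0$ |
| $\{k,g_5,g_1\}$ | $(1-(k+1))\,\psi_{kg_5}=0$ |
| $\{k,l,g_1\}$ | $(l-k)\,\psi_{kl}=0$ |

By antisymmetry these rows cover all pairs. Thus $\psi=0$, and so $F=0$. ∎

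*Proof of Theorem 6(a).* Take
$$m=\Big\lfloor\frac{n-7}4\Big\rfloor,\qquad\mu=\min\Big\{m,\Big\lfloor\sqrt{(K-7)/2}\Big\rfloor\Big\}.$$
Then $m=\Omega(n)$ and $\mu^2=\Omega(K)$. If $K<n^2$, extend $\Phi_0$ arbitrarily to a list $\Phi$ of length $K$. If $K=n^2$, then $\mu=m$, and we let $\Phi$ list all profiles. Lemma 8 gives the stated bounds for $G(W)$.

By Lemma 9, the affine hull of $C(G(W),\Phi)$ contains the vector of every distribution on profiles. By Lemma 7, a small change to the game therefore moves the generating points slightly within that affine hull. Lemma 1(c) extends the bound to a neighborhood of $G(W)$.

We may take $\varepsilon$ arbitrarily small. The choice $\varepsilon=2^{-n}$ gives payoffs of $O(n)$ bits. ∎

### 5.3 Constraints on actions

Probabilities of single actions cannot express the conditions that selected a face in Lemma 8. We now enforce similar conditions inside the game.

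Let $\mu\ge1$, $n\ge6m+\mu+5$, and $\varepsilon=2^{-n}$. The *shared* labels are $d_h,d'_h,d''_h$ for $0\le h<m$, and $e$. We also use $q,c_1,\dots,c_\mu$. Their inputs are
$$\iota_{d_h}=1,\qquad\iota_{d'_h}=\iota_{c_j}=1+\varepsilon t,\qquad\iota_{d''_h}=1-\varepsilon t,$$
$$\iota_q=1+\varepsilon t',\qquad\iota_e=1-\varepsilon t-\varepsilon t'.$$
For every set $S$, all these inputs differ from 1 by at most $2^{m+2}\varepsilon<1/(4n)$.

We impose the following $3m+2$ inequalities on supports:
$$\sum_jb_{c_j}-b_q\le0,\qquad b_q-b_e\le0,\qquad b_q+b_k-b_l\le1.\tag{6}$$
Here $(k,l)$ ranges over the pairs $(d_h,d'_h)$, $(d'_h,d''_h)$, and $(d''_h,d_h)$.

For each inequality $\sum_ka_kb_k\le a_0$ in (6), add a *guard* label with input
$$1-\frac{\sum_ka_kz_k}{a_0+\frac12}.$$
The numerator is within $\frac14$ of the integer $\sum_ka_kb_k$. Hence this input is at least $\frac16$ if the inequality holds, and is negative otherwise.

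At least one label remains. Call all remaining labels *idle*, and give each the input $1-12\sum_gz_g$, where $g$ ranges over the guards.

This network is acyclic. If (6) holds and a guard is present, the idle inputs are negative. Thus the admissible sets are exactly the nonempty sets that satisfy (6) and contain no guard. The network is strict, and every idle label in an admissible set has $z$-value 1.

There are three types of admissible set.

1. Any nonempty set of shared and idle labels.
2. A set consisting of $e$, $q$, any idle labels, and the triples $\{d_h,d'_h,d''_h\}$ for which the $h$th digit of some $t<2^m$ is 1.
3. A set of type 2 together with exactly one $c_j$.

In a set of type 3 we have $\|z\|_1=|S|$. Indeed, the deviations from 1 at $d'_h$ and $d''_h$ cancel, and the deviation at $e$ cancels those at $c_j$ and $q$. The corresponding equilibrium therefore satisfies
$$|S|\,(x_q,\,y_q,\,x_{c_j},\,y_{c_j})=(1,\ 1+\varepsilon t+\varepsilon^2t^2,\ 1,\ 1+\varepsilon t).\tag{7}$$

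Let $\Delta$ be the set of strategy pairs that use no guard.

**Lemma 10.** *An affine function on $\Delta$ that vanishes at all equilibria of type 1 is a linear combination of $x_q$, $y_q$, and the $x_{c_j},y_{c_j}$. An affine function on $\Delta$ that vanishes at all equilibria is zero.*

*Proof.* Since $\sum_kx_k=1$, we can write the function as $\sum_k(\alpha_kx_k+\beta_ky_k)$. Singleton supports give $\alpha_k=-\beta_k$ for every shared or idle $k$.

Consider a support $\{d_h,l\}$, where $l$ is $e$, some $d'_{h'}$, or some $d''_{h'}$. There $x_l=\frac12$ and $y_l\ne\frac12$, so $\beta_l=\beta_{d_h}$. Thus all shared labels have the same coefficient $\beta$. Subtracting the zero function $\beta\sum_k(y_k-x_k)$ removes their coefficients.

For an idle $k$, the support $\{d_0,d'_0,k\}$ has $x_k=1/3$ and $y_k=1/(3+\varepsilon)$. So the coefficients of $k$ vanish too. This proves the first assertion.

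If the function also vanishes on type 3, then (7) gives $\beta_q=\beta_{c_j}=0$ and $\alpha_{c_j}=-\alpha_q$. An equilibrium of type 2 then gives $\alpha_q=0$. ∎

*Proof of Theorem 6(b).* Take $m=\lfloor(n-5)/7\rfloor$ and $\mu=\min\{m,\lfloor K/2\rfloor-1\}$. Let $\Phi$ be any list of $K$ distinct actions containing both players' copies of $q,c_1,\dots,c_\mu$.

The inequality $x_q-\sum_jx_{c_j}\ge0$ holds at every equilibrium. It defines a face generated by the equilibria of types 1 and 3. For $\sigma\in\{0,\dots,2^m-2\}^\mu$, use (7) to choose
$$f_\sigma=\varepsilon^{-2}y_q+\sum_j(\alpha_jx_{c_j}+\beta_jy_{c_j})$$
so that $|S|f_\sigma=(t-\sigma_j)(t-\sigma_j-1)$ whenever $c_j\in S$. This function vanishes on type 1 and is nonnegative on type 3.

Suppose that an affine function $f$ vanishes at the zeros of $f_\sigma$ on the face. By Lemma 10 and (7), on supports containing $c_j$ the function $|S|f$ is a polynomial of degree at most two in $t$. Its quadratic coefficient $\lambda$ does not depend on $j$. It vanishes at $\sigma_j$ and $\sigma_j+1$, so $f=\lambda f_\sigma$ on the face. Different vectors $\sigma$ give different zero sets, and Lemma 1(a,b) yields
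$$L(G(W),\Phi)\ge(2^m-1)^\mu=2^{\Omega(Kn)}.$$

By Lemma 7, the equilibria of nearby games remain in $\Delta$ and move continuously. By Lemma 10, those of $G(W)$ already span the affine hull of $\Delta$. Lemma 1(c) extends the bound to a neighborhood of $G(W)$, whose payoffs have $O(n)$ bits. ∎

### 5.4 Limits for the coherence and extension problems

We now turn to the Preprocessing Problem. The families, translations, and trees below may depend arbitrarily on $G$ and $\Phi$. Only the vector $p$ varies.

A PSAT instance is a list of constraints $P(\chi_i)\bowtie_i u_i$, where $\chi_i$ is a propositional formula, $u_i\in[0,1]$, and $\bowtie_i$ is one of $\le$, $=$, $\ge$. It is satisfiable if some distribution on truth assignments meets all the constraints. The *extension problem* asks for the least and greatest coherent probabilities of one statement, given the probabilities of others.

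**Corollary 11.** *Let $G$ and $\Phi$ be as in either part of Theorem 6, with $n$ sufficiently large.*

*(a) Let $\mathcal F$ be a family of sets of equilibria, each of size at most $2^{\delta n/2}$. If every coherent vector is produced by a distribution on some member of $\mathcal F$, then $|\mathcal F|\ge2^{\delta Kn/2}$. In particular, the optimal number of bits for naming a witness of at most $K+1$ equilibria from a family fixed in advance is $\Theta(Kn)$.*

*(b) Fix formulas $\chi_1,\dots,\chi_{K'}$, relations $\bowtie_i$, and an affine map $u:[0,1]^K\to[0,1]^{K'}$. If $p$ is coherent exactly when the constraints $P(\chi_i)\bowtie_i u_i(p)$ are satisfiable, then $K'=\Omega(Kn/\log n)$.*

*(c) Every computation tree that decides coherence using real constants, the operations $+,-,\times$, and sign tests has depth $\Omega(Kn)$.*

*(d) For some statement in $\Phi$ and some list of other statements in $\Phi$, one of the two extension bounds has $2^{\Omega(Kn)}$ linear pieces as a function of the given probabilities.*

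*Proof.* Write $C=C(G,\Phi)$, $L=L(G,\Phi)$, and $d=\dim C\le K$.

(a) We may assume that $\mathcal F$ is finite. Each facet is covered by the convex hulls of the members of $\mathcal F$. Hence some member has $d$ affinely independent points on it, and these points determine the facet. Thus $L\le|\mathcal F|\,2^{\delta nK/2}$. For the matching upper bound, Proposition 4(b) and Carathéodory's theorem provide a family of at most $16^{n(K+1)}$ witnesses.

(b) The right-hand sides $u\in[0,1]^{K'}$ that make the instance satisfiable form a polytope $Q$ with vertices in $\{0,1\}^{K'}$. This is immediate for equality constraints. Inequality constraints allow certain coordinates to be raised to 1 or lowered to 0. Allowing this for one coordinate amounts to adding the correspondingly modified vertices, so the claim follows one coordinate at a time.

Now $C=[0,1]^K\cap u^{-1}(Q)$, so Proposition 4(a) gives $L\le2K+O(K'!)$. Thus $K'\log K'=\Omega(Kn)$, and the bound follows because $K\le n^2$.

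(c) Restrict the inputs to the affine hull of $C$. A tree of depth $T$ tests at most $3^T$ polynomials, each of degree at most $2^T$. Let $R$ be the product of those that are not identically zero. If $R$ were nonzero at a boundary point of $C$, all nearby inputs would follow the same path, although some are coherent and some are not. So $R$ vanishes on every facet and has $L$ distinct linear factors. Hence $L\le6^T$.

(d) Delete redundant statements until $C$ is full-dimensional. This does not change its number of facets. Every facet inequality has a nonzero coefficient, so at least $L/(2K)$ of them bound the same coordinate from the same side. These facets are distinct linear pieces of the corresponding extension bound. ∎

## 6 Related work

The model, the witnesses of $K+1$ equilibria, and the reduction to PSAT are due to Preto, Fermé, and Finger (2022). Describing coherent probabilities by linear inequalities goes back to Boole. Pitowsky (1991) studies these inequalities as facets of correlation polytopes.

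The coordination game is the closest earlier example to Theorem 6(a). Its equilibrium distributions are proportional to $bb^{\mathsf T}$ for nonzero $b\in\{0,1\}^n$, so their convex hull is a cross-section of the correlation cone. It has exponentially many facets, but at most $2^{O(n^2\log n)}$ by Proposition 4(a). We know of no earlier example exceeding that order.

The structure used in Proposition 4(b) is classical (Mangasarian 1964), and von Stengel (1999) constructs games with more equilibria than the coordination game. In two-player games, extreme Nash equilibria are vertices of the correlated equilibrium polytope (Evangelista and Raghavan 1996). Theorem 6 shows that keeping only these vertices can raise the number of facets from fewer than $3n^2$ to $2^{\Omega(n^3)}$. Lehrer, Solan, and Viossat (2011) realize prescribed polytopes as convex hulls of equilibrium payoffs, which are planar for two players. Anagnostides et al. (2026) prove that finding a sparse approximate mixture of Nash equilibria is PPAD-hard in multilinear games. That is a search problem, whereas we ask about the description of the whole set.

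For polytopes with vertices in $\{0,1\}^K$, Bárány and Pór (2001) obtain superexponentially many facets by a random construction. Gatzouras, Giannopoulos, and Markoulakis (2005) improve their bound to $(cK/\log^2K)^{K/2}$ for a constant $c>0$. The count in Theorem 5 is larger, and its inequalities come from the greedy vectors of Edmonds (1970). We include it because it gives compact games, and make no priority claim for it as a statement about polytopes.

Several ingredients are borrowed. Games of the form $(A,I)$ are the imitation games of McLennan and Tourky (2010). The persistence in Lemma 7 is the stability of regular equilibria (Harsanyi 1973). Small linear systems that project onto polygons with exponentially many sides appear in Ben-Tal and Nemirovski (2001). Multiplying facet counts over separate blocks is the free-sum idea used by Kortenkamp et al. (1997). The model in Corollary 11(c) is that of Ben-Or (1983), restricted to ring operations, and the argument by linear factors is standard. What we add is the realization of such blocks by equilibria, in a way that survives both observing every coordinate and perturbing every payoff.

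## 7 Conclusions and future work

The simplest upper bound on the number of coherence laws of a two-player game counts sets of $K$ extreme equilibria. In the ranges of Theorem 6, this bound has the right exponent up to a constant factor. Hence the names of witnesses can be shortened by at most a constant factor in the worst case. The affine reduction to PSAT with $K+1$ constraints, which works for pure equilibria, has no counterpart for mixed equilibria.

The facet counts concern exact coherence in the observer's own coordinates. They do not limit formulations with auxiliary variables, and Proposition 4(b) always provides one of size $2^{O(n)}$. Our open sets may also be very small, so we make no claim about random games.

Three questions remain. What is the best constant in the exponent $\Theta(n^3)$? How many laws does a random perturbation of the coordination game have? For fixed $r\ge3$, is there an open set of $r$-player games with $n$ actions each and $2^{\Omega(n^{r+1})}$ laws on profiles?
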